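\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Ax}[Lem]{Axiom}
\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\mm}{\mathfrak{m}}

\begin{document}

\title{A characterization of the two-parameter extended relative entropy without continuity or symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Furuichi characterized a two-parameter extended relative entropy by continuity, symmetry and an additivity rule with prescribed power weights. We solve the additivity rule by itself, on strictly positive distributions, with unknown weights that are only assumed to be positive, measurable and normalized. The solutions are the multiples of the two-parameter extended relative entropies, together with one explicit family belonging to equal parameters. In particular, continuity and symmetry can both be deleted from Furuichi's theorem when $\alpha\neq\beta$ and $\{\alpha,\beta\}\neq\{0,1\}$. We also determine which solutions are monotone under stochastic maps.

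\section{Introduction}

The relative entropy of two probability distributions $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_n\}$ is
$$
D_1(X\|Y)\equiv\sum_{j=1}^n x_j\log\frac{x_j}{y_j}.
$$
Its usual extensions are built from the power sums
$$
Z_\alpha(X\|Y)\equiv\sum_{j=1}^n x_j^\alpha y_j^{1-\alpha},\quad(\alpha\in\R).
$$
The two-parameter extended relative entropy and its limit for equal parameters are
$$
D_{\alpha,\beta}\equiv\frac{Z_\alpha-Z_\beta}{\alpha-\beta}\quad(\alpha\neq\beta),\qquad
D_{\alpha,\alpha}(X\|Y)\equiv\sum_{j=1}^n x_j^\alpha y_j^{1-\alpha}\log\frac{x_j}{y_j}.
$$
Thus $D_{q,1}$ is the Tsallis relative entropy and $D_{1,1}=D_1$. Measures of this type go back to Sharma and Taneja \cite{ST} and Mittal \cite{Mit}.

Hobson \cite{Hob} gave a uniqueness theorem for $D_1$. Furuichi extended it to one parameter in \cite{Furu1} and to two parameters in \cite{Furu2}. His axioms are continuity, symmetry and an additivity rule in which the weights $x^\alpha y^{1-\alpha}$ and $x^\beta y^{1-\beta}$ are written out.

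Each of these assumptions has been relaxed in related settings. Gselmann and Maksa \cite{GM} and Leinster \cite{Lei} characterized the Tsallis relative entropy with no regularity assumption, outside exceptional values of $q$, but with a symmetry assumption. Leinster's argument carries over at once to two parameters, so the removal of continuity alone should be attributed to him. For Shannon entropy, symmetry can be avoided when regularity is kept \cite{Khi,BV}. Unknown weights and unknown composition laws have been studied for measures assumed to be sums over the outcomes. Sander \cite{San} treated measurable sum-form entropies with unknown weights (see also \cite{ESS}). Recently Cruz, Calmon and Yu \cite{CCY} found all $f$-divergences whose value on a product is a function of their values on the factors.

Here we remove continuity, symmetry and the prescribed weights at the same time, and we do not assume a sum form for the unknown function. We work on strictly positive distributions, and the weights are any positive, measurable, normalized functions. We prove that every solution of the additivity rule is a multiple of some $D_{\alpha,\beta}$ with $\alpha\ne\beta$, or belongs to an explicit family containing $D_{\alpha,\alpha}$ and $Z_\alpha\log Z_\alpha$. So the symmetry and the parameters are consequences of the rule. The second family is the general solution for $\alpha=\beta$, a case not covered by \cite{Furu2}.

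The main difficulty is that, for $\beta\neq0,1$, the rule applies only to joint distributions whose rows have the same length and the same value of $Z_\beta$. We cannot split one outcome at a time, as one does for recursive measures. Instead we construct distributions that can be cut into such rows in two different ways.

Section 2 recalls the theorems of Furuichi and Leinster. Section 3 contains the main theorem. In Section 4, we find the monotone solutions and thereby derive the parameter range adopted in \cite{Furu2}. Section 5 treats zero probabilities, bounded errors, and the need for our assumptions on the weights.

\section{Review of the uniqueness theorems for extended relative entropies}

Let $G=(0,\infty)^2$, with componentwise operations, and put $e=(1,1)$. We identify a pair $(X,Y)$ of strictly positive distributions with the list $P=(p_1,\dots,p_n)$, where $p_j=(x_j,y_j)\in G$ and $\sum_jp_j=e$. These lists form the set $\PP_n$, and $\PP=\bigcup_{n\geq1}\PP_n$. Their entries lie in $\Omega=(0,1)^2\cup\{e\}$. We write $D(P)$ or $D(X\|Y)$ for the value of a function $D:\PP\to\R$.

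The joint pair with marginal $P\in\PP_n$ and conditionals $Q_i=(q_{i1},\dots,q_{im})\in\PP_m$ is
$$
P\circ(Q_i)\equiv(p_1q_{11},\dots,p_1q_{1m},\dots,p_nq_{n1},\dots,p_nq_{nm}).
$$
It is denoted by $P\otimes Q$ when every $Q_i$ equals $Q$. With $\mu_\alpha(x,y)\equiv x^\alpha y^{1-\alpha}$, we have
\begin{equation}\label{Zchain}
Z_\alpha(P\circ(Q_i))=\sum_{i=1}^n\mu_\alpha(p_i)Z_\alpha(Q_i).
\end{equation}

\begin{Ax}{\bf (\cite{Furu2})}
\begin{itemize}
\item[(TR1)] Continuity: $D$ is continuous on each $\PP_n$.
\item[(TR2)] Symmetry: $D(p_1,\dots,p_n)$ does not depend on the order of $p_1,\dots,p_n$.
\item[(TR3)] Additivity: if $P\in\PP_n$, $Q_1,\dots,Q_n\in\PP_m$ and $Z_\beta(Q_i)=b$ for all $i$, then
$$
D(P\circ(Q_i))=b\,D(P)+\sum_{i=1}^n\mu_\alpha(p_i)D(Q_i).
$$
\end{itemize}
\end{Ax}

In \cite{Furu2} the coefficient of $D(P)$ is written as $Z_\beta(Q_i)$ with a free index $i$. We impose the equation only when this coefficient does not depend on $i$, so that it is unambiguous.

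Theorem 3.1 of \cite{Furu2} states that (TR1)--(TR3) force $D$ to be a constant multiple of $Z_\alpha-Z_\beta$. Besides $\alpha=\beta$, the case $\{\alpha,\beta\}=\{0,1\}$ must be excluded. Indeed $Z_1-Z_0=0$, while $D_1$ satisfies the three conditions for $(\alpha,\beta)=(1,0)$.

Leinster's theorem is stated on the pairs for which $y_j=0$ implies $x_j=0$.

\begin{The}{\bf (\cite[Theorem 4.1]{Lei})}
Let $q\neq1$. A symmetric function satisfying $D(P\otimes Q)=D(P)+Z_q(P)D(Q)$ is a constant multiple of $Z_q-1$, where the sum $Z_q$ is taken over the $j$ with $x_j>0$.
\end{The}

The proof compares $D(P\otimes Q)$ with $D(Q\otimes P)$. We shall use this comparison after symmetry has been established. We also need three standard facts.

\begin{itemize}
\item[(F1)] The range of $Z_\beta$ is $\{1\}$ for $\beta\in\{0,1\}$, is $(0,1]$ for $0<\beta<1$, and is $[1,\infty)$ otherwise. Every value is attained on $\PP_2$. This follows from Jensen's inequality and the pairs $X=\{s,1-s\}$, $Y=\{1-s,s\}$.
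\item[(F2)] We have $Z_\alpha=Z_\beta$ on $\PP$ only if $\alpha=\beta$ or $\{\alpha,\beta\}=\{0,1\}$. Indeed, the pairs in $\PP_2$ with ratios $x_1/y_1<1<x_2/y_2$ show that $(t^\alpha-t^\beta)/(t-1)$ is constant, and distinct powers of $t$ are linearly independent.
\item[(F3)] Call $\ell:(0,\infty)\to\R$ {\it logarithmic} if $\ell(st)=\ell(s)+\ell(t)$. If such an $\ell$ is bounded below on an interval, then it is a multiple of $\log$. Similarly, let $M>0$ satisfy $M(pq)=M(p)M(q)$ on $(0,1)^2$. If $M$ is Lebesgue measurable, or bounded above on a nonempty open set, then $M(x,y)=x^ay^b$ for some real $a,b$. These are the regularity theorems for Cauchy's equation \cite[Chapter 9]{Kuc}.
\end{itemize}

\section{Uniqueness theorem under additivity alone}

A {\it weight} is a function $u:\Omega\to(0,\infty)$. It is {\it normalized} if $\sum_ju(x_j,x_j)=1$ for every strictly positive distribution $X$. Each $\mu_\alpha$ is a normalized weight. For two weights $u$ and $v$ we put
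$$
U(P)\equiv\sum_ju(p_j),\qquad V(P)\equiv\sum_jv(p_j).
$$

\begin{Ax}
\begin{itemize}
\item[(A)] Additivity with weights $u,v$: if $P\in\PP_n$, $Q_1,\dots,Q_n\in\PP_m$ and $V(Q_i)=b$ for all $i$, then
$$
D(P\circ(Q_i))=b\,D(P)+\sum_{i=1}^nu(p_i)D(Q_i).
$$
\end{itemize}
\end{Ax}

\begin{The}\label{main}
A function $D:\PP\to\R$ satisfies (A) for some Lebesgue measurable normalized weights $u,v$ if and only if it has one of the following forms.
\begin{itemize}
\item[(i)] For some real numbers $c$ and $\alpha\neq\beta$,
\begin{equation}\label{form1}
D=c\,D_{\alpha,\beta}.
\end{equation}
\item[(ii)] For some real number $\alpha$ and logarithmic functions $\ell_1,\dots,\ell_4$,
\begin{equation}\label{form2}
D(X\|Y)=\sum_{j=1}^nx_j^\alpha y_j^{1-\alpha}
\left\{\ell_1(x_j)+\ell_2(y_j)+\ell_3(Z_\alpha(X\|Y))+\ell_4(n)\right\}.
\end{equation}
\end{itemize}
If $U(P)\neq V(P)$ for at least one $P$, then $D$ has the form (i). The measurability of $u,v$ may be omitted when $D$ is locally bounded on each $\PP_n$.
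\end{The}

For prescribed weights, the result reads as follows.

\begin{The}\label{fixed}
Let $\alpha,\beta\in\R$. If $\alpha\neq\beta$ and $\{\alpha,\beta\}\neq\{0,1\}$, then the functions $D:\PP\to\R$ satisfying (TR3) are exactly the multiples of $D_{\alpha,\beta}$. In the remaining cases they are exactly the functions (\ref{form2}) with the given $\alpha$.
\end{The}

We first prove Theorem \ref{fixed} by means of three lemmas, and then reduce Theorem \ref{main} to it.

A {\it word} is a nonempty finite list $W$ of elements of $G$, called its letters. Let $\sigma(W)\in G$ be the sum of the letters. For $g\in G$, the word $g\cdot W$ is obtained by multiplying each letter by $g$, and $\overline W\equiv\sigma(W)^{-1}\cdot W\in\PP$. Concatenation is written with commas. For a solution $D$ of (TR3) we put
$$
F(W)\equiv\mu_\alpha(\sigma(W))D(\overline W),\qquad z(W)\equiv Z_\beta(\overline W).
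$$
Then $F(g\cdot W)=\mu_\alpha(g)F(W)$, and $z$ is unchanged by rescaling or reordering. A division of a word into consecutive blocks $W_1,\dots,W_k$ is {\it balanced} if the blocks have the same length and the same value $b$ of $z$. For a balanced division, (TR3) becomes
\begin{equation}\label{block}
F(W_1,\dots,W_k)=b\,F(\sigma(W_1),\dots,\sigma(W_k))+\sum_{i=1}^kF(W_i).
\end{equation}

\begin{Lem}\label{tiling}
Let $Q$ be a word of length $n\geq2$ and let $r\in G$. There is a word $(Q,r,T)$ of length $n(n+1)$ whose divisions into blocks of length $n$ and into blocks of length $n+1$ are both balanced.
\end{Lem}
{\it Proof}:
Put $b=z(Q)$ and $b'=z(Q,r)$. We construct the word in the form
\begin{equation}\label{word}
(Q,B_1,A_1,B_2,A_2,\dots,B_{n-1},A_{n-1},B_n),
\end{equation}
where $B_1=(r)$, $B_j$ has length $j$, and $A_j$ has length $n-j$. Its blocks are
$$
\begin{array}{ll}
\mbox{of length } n: & Q,\ (B_1,A_1),\ \dots,\ (B_{n-1},A_{n-1}),\ B_n,\\[1mm]
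\mbox{of length } n+1: & (Q,B_1),\ (A_1,B_2),\ \dots,\ (A_{n-1},B_n).
\end{array}
$$
Call a word constant if all its letters are equal. For constant words $W,W'$ we have $z(W,W')=z(\sigma(W),\sigma(W'))$. If $W$ and the length of $W'$ are fixed, then by (F1) this number can be given any value in the range of $Z_\beta$.

Since $B_1$ is constant, we can therefore choose constant words $A_1,B_2,\dots,A_{n-1}$ in succession so that
$$
z(B_j,A_j)=b\quad(1\leq j\leq n-1),\qquad z(A_j,B_{j+1})=b'\quad(1\leq j\leq n-2).
$$
The word $A_{n-1}$ has a single letter, which we write as $gr$. Put $B_n=g\cdot Q$. Then $z(B_n)=b$ and $z(A_{n-1},B_n)=z(r,Q)=b'$.

\hfill\qed

We write $Q\sim Q'$ if the two words have the same length, $\sigma(Q)=\sigma(Q')$ and $z(Q)=z(Q')$. Equivalently, each of the functions $1,x,y,\mu_\beta$ has the same sum over $Q$ as over $Q'$. Hence the relation persists when the same letters are attached to both words.

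\begin{Lem}\label{local}
Let $D$ satisfy (TR3). If $Q\sim Q'$, then for all words $W_1,W_2$, which may here be empty,
\begin{equation}\label{loc}
F(W_1,Q,W_2)-F(W_1,Q',W_2)=F(Q)-F(Q').
\end{equation}
Moreover, $D$ is symmetric.
\end{Lem}
{\it Proof}:
If $Q$ has length one, then $Q=Q'$. Otherwise let $r\in G$, and take $(Q,r,T)$ from Lemma \ref{tiling}. When $Q$ is replaced by $Q'$, both divisions remain balanced, with the same block sums and the same values of $z$. Only the first block of each division changes. Applying Eq.(\ref{block}) to the two divisions, we obtain
$$
F(Q)-F(Q')=F(Q,r,T)-F(Q',r,T)=F(Q,r)-F(Q',r).
$$
Next apply Lemma \ref{tiling} to the reversal of $Q$, and reverse the resulting word. This gives a word ending in $(r,Q)$ with two balanced divisions. The same argument yields $F(Q)-F(Q')=F(r,Q)-F(r,Q')$. Attaching one letter at a time proves Eq.(\ref{loc}).

For $p,q\in G$ put $\omega=F(p,q)-F(q,p)$. Since $(p,q)\sim(q,p)$, replacing adjacent letters $p,q$ by $q,p$ in any word subtracts $\omega$ from $F$. Four such exchanges give
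$$
F(p,p,q,q)-F(q,q,p,p)=4\omega.
$$
On the other hand $z(p,p)=z(q,q)=1$, so Eq.(\ref{block}) gives
$$
F(p,p,q,q)-F(q,q,p,p)=F(2p,2q)-F(2q,2p)=2\omega.
$$
Thus $\omega=0$, and $D$ is symmetric.

\hfill\qed

The last step is modeled on the familiar fact that the antisymmetric part of a $2$-cocycle on an abelian group is biadditive. The next lemma uses Cohen's construction of a coefficient field \cite{Coh}, which we include for completeness. For symmetric recursive measures, general solutions in terms of logarithmic functions are classical \cite{ESS}.

\begin{Lem}\label{diag}
If $D$ satisfies (TR3) with $\beta=\alpha$, then $D$ has the form (\ref{form2}).
\end{Lem}
{\it Proof}:
Let $\Z[G]$ be the group ring of the multiplicative group $G$, with basis elements $[g]$. By symmetry we may identify a word with the sum of its letters in $\Z[G]$. The functions $1,x,y,\mu_\alpha$ extend to ring homomorphisms $\Z[G]\to\R$. Their common kernel $I$ consists of the differences $Q-Q'$ with $Q\sim Q'$. Define $\varphi:I\to\R$ by
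$$
\varphi(Q-Q')\equiv F(Q)-F(Q').
$$
This is well defined. Indeed, if $Q-Q'=W-W'$, then Eq.(\ref{loc}) and symmetry give
$$
F(Q)-F(Q')=F(Q,W')-F(Q',W')=F(W,Q')-F(W',Q')=F(W)-F(W').
$$
Two applications of Eq.(\ref{loc}) show that $\varphi$ is additive. The homogeneity of $F$ then gives
\begin{equation}\label{module}
\varphi(\xi\nu)=\mu_\alpha(\xi)\varphi(\nu),\quad(\xi\in\Z[G],\ \nu\in I).
\end{equation}

We first extend $\varphi$ to the kernel $\mm$ of $\mu_\alpha$. Choose $\eta\in\Z[G]$ as follows. For $\alpha\neq0,1$, let $\eta=P-P'$, where $P,P'\in\PP_2$ have different values of $Z_\alpha$. For $\alpha=1$, let $\eta=[(2,1)]-[e]$. For $\alpha=0$, let $\eta=[(1,2)]-[e]$. In each case $\mu_\alpha(\eta)\neq0$ and $\eta\mm\subset I$. The formula $\nu\mapsto\varphi(\eta\nu)/\mu_\alpha(\eta)$ extends $\varphi$ additively to $\mm$, and Eq.(\ref{module}) remains true for $\nu\in\mm$. In particular, $\varphi$ vanishes on $\mm^2$.

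Now consider the ring $S=\Z[G]/\mm^2$. The homomorphism $\mu_\alpha:S\to\R$ is onto, and its kernel has square zero. Therefore every element outside the kernel is a unit, and $S$ contains $\mathbb{Q}$. By Zorn's lemma, $S$ has a maximal subfield $K$. We claim that $\mu_\alpha(K)=\R$. Suppose that $\tau\in S$ and $\mu_\alpha(\tau)\notin\mu_\alpha(K)$.
\begin{itemize}
\item If $\mu_\alpha(\tau)$ is transcendental over $\mu_\alpha(K)$, then $h(\tau)$ is a unit for every nonzero polynomial $h$ over $K$. So $K(\tau)$ is a larger subfield.
\item Otherwise let $h$ be the polynomial over $K$ corresponding to the minimal polynomial of $\mu_\alpha(\tau)$. Then $h(\tau)^2=0$, and $h'(\tau)$ is a unit because the characteristic is zero. By Taylor's formula, $\tau_1=\tau-h(\tau)/h'(\tau)$ is a root of $h$. So $K[\tau_1]$ is a larger subfield.
\end{itemize}
This proves the claim. Every element of $S$ is thus uniquely of the form $k+\nu$ with $k\in K$ and $\nu\in\mm/\mm^2$. Put $d(k+\nu)=\varphi(\nu)$, and regard $d$ as an additive function on $\Z[G]$. It extends $\varphi$, and Eq.(\ref{module}) gives
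\begin{equation}\label{leibniz}
d(\xi\xi')=d(\xi)\mu_\alpha(\xi')+\mu_\alpha(\xi)d(\xi').
\end{equation}
Hence $g\mapsto d([g])/\mu_\alpha(g)$ is a homomorphism from $G$ to $(\R,+)$. It has the form $\ell_1(x)+\ell_2(y)$ with $\ell_1,\ell_2$ logarithmic, so that
$$
d(P)=\sum_j\mu_\alpha(p_j)\{\ell_1(x_j)+\ell_2(y_j)\}.
$$

If $P,P'\in\PP_n$ have the same value of $Z_\alpha$, then $P-P'\in I$ and $D(P)-D(P')=d(P)-d(P')$. We may therefore write
$$
D(P)-d(P)=Z_\alpha(P)\,\psi(Z_\alpha(P),n),\quad(P\in\PP_n).
$$
The pairs $(Z_\alpha(P),n)$ form a subsemigroup of $G$. By Eq.(\ref{leibniz}) and (TR3) for products, $\psi$ is a homomorphism from this semigroup to $(\R,+)$. It extends to the subgroup of quotients, and then to $G$ because $\R$ is divisible. Thus $\psi(s,n)=\ell_3(s)+\ell_4(n)$ with $\ell_3,\ell_4$ logarithmic.

\hfill\qed

{\it Proof of Theorem \ref{fixed}}:
Let $D$ satisfy (TR3). By Lemma \ref{local}, $D(P\otimes Q)=D(Q\otimes P)$. As in \cite{Lei}, we expand both sides and find
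$$
D(P)\{Z_\alpha(Q)-Z_\beta(Q)\}=D(Q)\{Z_\alpha(P)-Z_\beta(P)\}.
$$
If $\alpha\neq\beta$ and $\{\alpha,\beta\}\neq\{0,1\}$, then (F2) provides $Q$ with $Z_\alpha(Q)\neq Z_\beta(Q)$, and Eq.(\ref{form1}) follows. In the remaining cases $Z_\beta=Z_\alpha$, so Lemma \ref{diag} applies.

Conversely, let $J=P\circ(Q_i)$ with $Z_\beta(Q_i)=b$ for all $i$. By Eq.(\ref{Zchain}),
$$
Z_\alpha(J)-Z_\beta(J)=b\{Z_\alpha(P)-Z_\beta(P)\}+\sum_i\mu_\alpha(p_i)\{Z_\alpha(Q_i)-b\},
$$
which is (TR3) for $Z_\alpha-Z_\beta$. If $Z_\beta=Z_\alpha$, then $Z_\alpha(J)=Z_\alpha(P)Z_\alpha(Q_i)$ for each $i$. So the expression in braces in Eq.(\ref{form2}) for the entry $p_iq_{ij}$ of $J$ is the sum of the expressions for $p_i$ in $P$ and for $q_{ij}$ in $Q_i$. Multiplying by $\mu_\alpha(p_i)\mu_\alpha(q_{ij})$ and summing over $i,j$ gives (TR3).

\hfill\qed

To identify unknown weights, we need a lemma of a type well known in the theory of sum-form equations \cite{ESS}. We give a short proof of the version required here.

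\begin{Lem}\label{sumform}
Let $f:\Omega\to\R$ and $\chi(P)=\sum_jf(p_j)$. Suppose that $\chi(P\otimes Q)=\chi(P)\chi(Q)$ for all $P,Q$, and $\chi(X\|X)=1$ for all $X$. If $f$ is measurable or $\chi$ is locally bounded, then $\chi=Z_\alpha$ for some $\alpha\in\R$.
\end{Lem}
{\it Proof}:
If $\chi$ is identically $1$, take $\alpha=1$. Otherwise choose $R\in\PP$ with $\chi(R)\neq1$. Extend $f$ additively to the ring $\Z[\Omega]$ of the multiplicative monoid $\Omega$, and identify each $P$ with $\sum_j[p_j]$. Let $H$ be the additive subgroup generated by the elements $P-[e]$. By hypothesis, $f(\xi\xi')=f(\xi)f(\xi')$ for $\xi,\xi'\in H$. Moreover $H$ is an ideal, because for $g\in(0,1)^2$ the element $[g](P-[e])$ is the difference of the members $(g\cdot P,e-g)$ and $(g,e-g)$ of $\PP$.

Put $\rho=R-[e]$ and $M(g)=f([g]\rho)/f(\rho)$. Then
$$
f([g]\rho)f([h]\rho)=f([gh]\rho^2)=f([gh]\rho)f(\rho),
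$$
so $M(gh)=M(g)M(h)$. Also $\sum_jM(p_j)=f(P\rho)/f(\rho)=\chi(P)$.

We have $M(p)=M(\sqrt p)^2\geq0$. If $M(p)=0$ for some $p\in(0,1)^2$, then $M(q)^N=M(p)M(q^N/p)=0$ for every $q\in(0,1)^2$ and all large $N$. This contradicts $\chi(X\|X)=1$. Hence $M>0$, and $M(p)\leq\chi(p,e-p)$. Under either regularity assumption, (F3) gives $M(x,y)=x^ay^b$. Finally $\chi(X\|X)=1$ forces $a+b=1$.

\hfill\qed

{\it Proof of Theorem \ref{main}}:
The functions (i) and (ii) satisfy (A) by Theorem \ref{fixed}. Conversely, let $D$ satisfy (A). The zero function has the form (i), so we fix $P_0$ with $D(P_0)\neq0$. For products, (A) reads
\begin{equation}\label{product}
D(P\otimes Q)=D(P)V(Q)+U(P)D(Q).
\end{equation}
Taking $P=P_0$ or $Q=P_0$, we see that $U$ and $V$ are locally bounded if $D$ is.

We use the standard associativity argument for the sine addition law \cite{Ste}. Put $K_U(P,Q)=U(P\otimes Q)-U(P)U(Q)$, and define $K_V$ in the same way. The two expansions of $D(P\otimes Q\otimes R)$ give
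$$
D(P)K_V(Q,R)=K_U(P,Q)D(R).
$$
With $R=P_0$ we get $K_U(P,Q)=D(P)k(Q)$ for some function $k$. Since $K_U(P,Q)=K_U(Q,P)$, we have $k=\kappa D$ for a constant $\kappa$. Consequently
\begin{equation}\label{kappa}
K_U(P,Q)=K_V(P,Q)=\kappa D(P)D(Q).
\end{equation}

{\it The case $\kappa\neq0$.} Taking $Q=P_0$ in Eq.(\ref{kappa}) shows that $D(P)=\sum_jf(p_j)$, where $f$ is measurable if $u$ is. In particular $D$ is symmetric. Taking both $P$ and $Q$ to be the pair $(X,X)$ shows that $D(X\|X)=0$. Exchanging $P$ and $Q$ in Eq.(\ref{product}) gives $U-V=2\lambda D$ for a constant $\lambda$.

Put $C=(U+V)/2$ and $\delta=\kappa+\lambda^2$. Then $U=C+\lambda D$ and $V=C-\lambda D$, and Eqs.(\ref{product}) and (\ref{kappa}) become
\begin{align*}
D(P\otimes Q)&=D(P)C(Q)+C(P)D(Q),\\
C(P\otimes Q)&=C(P)C(Q)+\delta D(P)D(Q).
\end{align*}
Thus the functions $\chi_\pm=C\pm\sqrt\delta\,D$ are multiplicative with respect to $\otimes$.

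If $\delta<0$, then $\chi_+(P_0)$ is not real, so one of its powers has a nonpositive real part. This contradicts $C>0$. If $\delta=0$, then $\lambda\neq0$, and $D/C$ is additive with respect to $\otimes$. It is therefore unbounded on the powers of $P_0$. But $U,V>0$ gives $|\lambda D|<C$, again a contradiction. Hence $\delta>0$. Lemma \ref{sumform} yields $\chi_+=Z_\alpha$ and $\chi_-=Z_\beta$. So $D=(Z_\alpha-Z_\beta)/(2\sqrt\delta)$, which has the form (i).

{\it The case $\kappa=0$.} By Lemma \ref{sumform}, $U=Z_\alpha$ and $V=Z_\beta$ for some $\alpha,\beta$. Suppose first that $D(Q)=D(Q')$ whenever $Q,Q'\in\PP$ have the same length and the same value of $Z_\beta$. Then $u$ enters (A) only through $U(P)$, so (TR3) holds.

Otherwise choose such $Q,Q'$ with $\Delta=D(Q')-D(Q)\neq0$. For $P,R\in\PP_2$ put $J=R\otimes Q$ and $J'=R\circ(Q',Q)$. By Eq.(\ref{Zchain}), $V(J)=V(J')$. By (A), $D(J')-D(J)=u(r_1)\Delta$. We also have
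$$
P\circ(J',J)=(P\otimes R)\circ(Q',Q,Q,Q).
$$
Evaluate $D$ on both sides by (A), and subtract $D(P\otimes R\otimes Q)$. The result is $u(p_1)u(r_1)\Delta=u(p_1r_1)\Delta$, so $u$ is multiplicative. Since $u(p)\leq Z_\alpha(p,e-p)$, (F3) and the normalization give $u=\mu_{\alpha'}$ for some $\alpha'$. After renaming $\alpha'$ as $\alpha$, we again have (TR3) with $U=Z_\alpha$ and $V=Z_\beta$.

Theorem \ref{fixed} now shows that $D$ has the form (i) or (ii), and that it has the form (i) if $U\neq V$.

\hfill\qed

\section{Characterizations of the logarithmic functions and the parameters}

The functions $\ell_i$ in Eq.(\ref{form2}) may be discontinuous. The two basic properties of a divergence remove the irregular solutions.

\begin{Prop}\label{nonneg}
Let $D$ have the form (\ref{form2}). If $D\geq0$ and $D(X\|X)=0$ for all $X$, then there are constants $c_1,c_2$ such that
\begin{equation}\label{form3}
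D=c_1D_{\alpha,\alpha}+c_2Z_\alpha\log Z_\alpha.
\end{equation}
\end{Prop}
{\it Proof}:
Put $L=\ell_1+\ell_2$, $t_j=x_j/y_j$ and $Z=Z_\alpha(X\|Y)$. The vanishing condition says that $\sum_js_jL(s_j)+\ell_4(n)=0$ for every positive distribution $\{s_j\}$. For $s_j=y_jt_j^\alpha/Z$, this gives
$$
\sum_jy_jt_j^\alpha\{L(y_j)+\ell_4(n)\}=\sum_jy_jt_j^\alpha\{L(Z)-L(t_j^\alpha)\}.
$$
Since $\ell_1(x_j)+\ell_2(y_j)=\ell_1(t_j)+L(y_j)$, we obtain
$$
D(X\|Y)=\sum_jy_jt_j^\alpha\,\ell(t_j)+Z\,\tilde\ell(Z),
$$
where $\ell(t)=\ell_1(t)-L(t^\alpha)$ and $\tilde\ell=\ell_3+L$ are logarithmic.

Take a pair in $\PP_4$ with distinct ratios $t_j$. Fix $y_1,t_2,t_3,t_4$, and let $t_1$ move in a small closed interval. We can adjust $y_2,y_3,y_4>0$ continuously so that $\sum_jy_j$, $\sum_jy_jt_j$ and $Z$ remain fixed. For $\alpha\neq0,1$, this is because the vectors $(1,t_j,t_j^\alpha)$, $j=2,3,4$, are independent, by strict convexity or concavity of $t^\alpha$. For $\alpha=0,1$, the third condition is redundant. Now $D\geq0$ shows that $\ell$ is bounded below on the interval. Hence $\ell=c_1\log$ by (F3).

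If $\alpha=0,1$, then $Z=1$ and the proof is complete. Otherwise take a compact segment in $\PP_2$ on which $Z$ is not constant. There $D\geq0$ bounds $\tilde\ell(Z)$ from below, so $\tilde\ell=c_2\log$.

\hfill\qed

In particular, for $\alpha=\beta=1$, the conditions (TR3), $D\geq0$ and $D(X\|X)=0$ characterize the nonnegative multiples of the relative entropy $D_1$.

We call $D$ {\it monotone} if $D(\Lambda X\|\Lambda Y)\leq D(X\|Y)$ for every column-stochastic matrix $\Lambda$ with no zero row. For monotone functions, the weights need be neither measurable nor normalized in advance.

\begin{The}\label{mono}
Let $D:\PP\to\R$ satisfy $D(e)=0$. Then $D$ is monotone and satisfies (A) for some weights $u,v$ if and only if, possibly after exchanging $X$ and $Y$, it is a nonnegative multiple of one of the following functions:
\begin{itemize}
\item[(a)] $D_{\alpha,\beta}$ with $0\leq\beta\leq1\leq\alpha$;
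\item[(b)] $Z_\alpha\log Z_\alpha$ with $\alpha>1$.
\end{itemize}
\end{The}
{\it Proof}:
The listed functions satisfy (A) by Theorem \ref{main}, and this property survives the exchange of $X$ and $Y$. The sum $\sum_jy_jf(x_j/y_j)$ is monotone for every convex $f$ \cite{Csi}. This covers (a). It also shows that $Z_\alpha$ is monotone for $\alpha>1$, and (b) follows because $s\log s$ increases on $[1,\infty)$.

Conversely, let $D$ be a monotone solution with $D(P_0)\neq0$ for some $P_0$. Every pair can be mapped to $(e)$, and $(e)$ can be mapped to any $(X,X)$. So $D\geq0$ and $D(X\|X)=0$. If $P$ is the pair $(X,X)$, then $P\otimes P_0$, $P_0\otimes P$ and $P_0$ are stochastic images of one another. Hence Eq.(\ref{product}) gives $U(P)=V(P)=1$, so the weights are normalized.

Next fix a compact subset of $\PP_n$. For a sufficiently small $s>0$, each of its members $(X,Y)$ is an image of the single pair $(\{1-s,s\},\{s,1-s\})$. The columns of the required matrix are $((1-s)X-sY)/(1-2s)$ and $((1-s)Y-sX)/(1-2s)$. Thus $D$ is locally bounded. By Theorem \ref{main} and Proposition \ref{nonneg}, it has the form (\ref{form1}) or (\ref{form3}). In both cases
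$$
D(X\|Y)=\sum_jy_jf(x_j/y_j)+c_2Z_\alpha\log Z_\alpha
$$
with a smooth $f$, where $c_2=0$ in the first case.

For $P\in\PP$, $p,q\in G$ and small $s>0$, consider the pair
$$
\bigl((e-s(p+q))\cdot P,\ sp,\ sq\bigr).
$$
Merging its last two entries cannot increase $D$. Divide the resulting difference by $s$ and let $s\to0$. We find that $(x,y)\mapsto yh(x/y)$ is subadditive on $G$, where
$$
h(t)=f(t)+c_2\{1+\log Z_\alpha(P)\}t^\alpha.
$$
Hence $h$ is convex for every $P$.

In the case (\ref{form1}), name the parameters so that $f=c(t^\alpha-t^\beta)$ with $c>0$. Convexity means $\alpha(\alpha-1)t^{\alpha-\beta}\geq\beta(\beta-1)$ for all $t>0$. So $\alpha(\alpha-1)\geq0\geq\beta(\beta-1)$. Exchanging $X$ and $Y$ replaces $(\alpha,\beta)$ by $(1-\alpha,1-\beta)$, and we arrive at (a).

In the case (\ref{form3}), convexity means
$$
c_1\{\alpha(\alpha-1)\log t+2\alpha-1\}+c_2\alpha(\alpha-1)\{1+\log Z_\alpha(P)\}\geq0
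$$
for all $t$ and $P$. For $\alpha=1$ or $\alpha=0$, we get a positive multiple of $D_1(X\|Y)$ or $D_1(Y\|X)$, which is (a). For the other values of $\alpha$, varying $t$ gives $c_1=0$, so $c_2\neq0$. If $0<\alpha<1$, then $1+\log Z_\alpha$ takes both signs by (F1), which is impossible. Thus $\alpha\notin[0,1]$ and $c_2>0$. This is (b), up to the exchange of $X$ and $Y$.

\hfill\qed

\section{Properties of the additivity axiom}

The proof in \cite{Furu2} uses pairs in which some $x_j$ vanish. Continuity and symmetry are not needed on this larger domain either.

\begin{Prop}\label{zeros}
Let $\alpha,\beta>0$ and $\alpha\neq\beta$. Let $D$ be a real function on all pairs with $x_j\geq0$ and $y_j>0$. Suppose that (TR3) holds for all $P\in\PP$ and all conditionals $Q_i$ in this larger domain. Then $D=c\,D_{\alpha,\beta}$ on the whole domain, for some constant $c$.
\end{Prop}
{\it Proof}:
The function $D_{\alpha,\beta}$ satisfies the hypothesis. After subtracting a multiple of it, we may assume by Theorem \ref{fixed} that $D=0$ on $\PP$. We now allow {\it null} letters $(0,y)$ with $y>0$, and call the letters in $G$ positive. A word is {\it mixed} if it has letters of both kinds. The functions $F$ and $z$ are defined on mixed words as before. We must show that $F$ vanishes on them.

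Let $Q$ be mixed, of length $n$, and let $r$ be any letter. We claim that the word (\ref{word}) can be constructed with all letters after $r$ positive. For $\beta=1$, any choice works. For $\beta\neq1$, the strict Jensen inequality shows that $b=z(Q)$ and $b'=z(Q,r)$ lie in the range described in (F1) and differ from $1$. Only two steps of Lemma \ref{tiling} need a change.
\begin{itemize}
\item If $r$ is null and $A_1$ is positive and constant, then $z(r,A_1)=s^{1-\beta}$, where $s\in(0,1)$ can be chosen freely. So the value $b$ is attained.
\item At the last step, take a positive word $Q^*$ of length $n$ with $z(Q^*)=b$, and put $B_n=g\cdot Q^*$. Then $z(A_{n-1},B_n)=\mu_\beta(p)+b\mu_\beta(e-p)$, where $p$ runs through $(0,1)^2$ as $g$ varies. This expression tends to $1$ as $p\to e$ along the diagonal. As $p\to(1,0)$, it tends to $0$ if $\beta<1$ and to $\infty$ if $\beta>1$. So the value $b'$ is attained.
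\end{itemize}
All block sums are positive letters, and $F$ vanishes on positive words. Comparing the two divisions by Eq.(\ref{block}), we get
$$
F(Q,r)=F(Q)+F(r,A_1).
$$
The reversed construction gives $F(r,Q)=F(Q)+F(A_1',r)$ for a positive word $A_1'$ of length $n-1$.

Let $p,q$ be positive letters and let $o$ be null. The two identities give $F(p,o)=F(p,o,q)=F(o,q)$. So $F(p,o)$ does not depend on $p$. Multiplication by $(2,1)$ fixes $o$ and multiplies $F$ by $2^\alpha\neq1$. Hence $F$ vanishes on mixed words of length two.

A longer mixed word has two adjacent letters of different kinds, and an end letter outside these two. It can therefore be written as $(Q,r)$ or $(r,Q)$ with $Q$ mixed. The two identities finish the proof by induction on the length.

\hfill\qed

When one parameter lies outside $[0,1]$, it is enough to assume (TR3) up to a bounded error. The argument follows the superstability method of Baker, Lawrence and Zorzitto \cite{BLZ}.

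\begin{Prop}\label{stable}
Suppose that $\alpha\notin[0,1]$ or $\beta\notin[0,1]$, and let $D:\PP\to\R$. If the two sides of (TR3) always differ by at most a fixed number $\varepsilon$, then (TR3) holds exactly.
\end{Prop}
{\it Proof}:
Let $E(P;Q_i)$ be the left side of (TR3) minus the right side. Fix $J=P\circ(Q_i)$ with $Z_\beta(Q_i)=b$ for all $i$. For $R\in\PP$, the two expansions of $D(R\otimes J)$ and the two expansions of $D(J\otimes R)$ give
\begin{align*}
Z_\alpha(R)E(P;Q_i)&=E(R\otimes P;Q_i)+bE(R;P)-E(R;J),\\
Z_\beta(R)E(P;Q_i)&=E(P;Q_i\otimes R)+\sum_i\mu_\alpha(p_i)E(Q_i;R)-E(J;R).
\end{align*}
In $E(R\otimes P;Q_i)$, the list $Q_1,\dots,Q_n$ is repeated for each entry of $R$. Both right sides are bounded independently of $R$. By (F1), $Z_\alpha$ or $Z_\beta$ is unbounded, so $E(P;Q_i)=0$.

\hfill\qed

Finally, none of the three assumptions on the weights in Theorem \ref{main} can simply be deleted. In each example below, (A) is verified by direct expansion.
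\begin{itemize}
\item[(i)] (Normalization) For $u(x,y)=xy$ and $v(x,y)=x$, the function $D=\sum_{i<j}(x_iy_j-x_jy_i)$ satisfies (A). It is not symmetric.
\item[(ii)] (Measurability) Let $\ell$ be a discontinuous logarithmic function, $u(x,y)=y\exp\ell(x/y)$ and $v(x,y)=x$. Then $U\neq V$, and $D=U-1$ satisfies (A). It is discontinuous, so it does not have the form (\ref{form1}).
\item[(iii)] (Positivity) For a nonreal $\zeta$ and $u=v={\rm Re}\,\mu_\zeta$, the function $D={\rm Im}\,Z_\zeta$ satisfies (A). It changes sign along the tensor powers of any $P$ with $D(P)\neq0$. The functions (\ref{form1}) and (\ref{form2}) never do so.
\end{itemize}

\section{Conclusion}

On strictly positive distributions, the additivity (TR3) implies symmetry for all real $\alpha$ and $\beta$. It determines $D_{\alpha,\beta}$ up to a constant whenever $\alpha\neq\beta$ and $\{\alpha,\beta\}\neq\{0,1\}$, and its general solution in the other cases is Eq.(\ref{form2}). Allowing arbitrary positive, measurable, normalized weights produces no further solutions. Up to scale and the order of the two distributions, the monotone solutions are the $D_{\alpha,\beta}$ in the parameter range of \cite{Furu2}, their limit $D_1$, and the functions $Z_\alpha\log Z_\alpha$ with $\alpha>1$.

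Leinster's theorem for $q\neq1$ and the results of \cite{San,CCY} use a rule for product distributions only, together with symmetry or a sum form. We use the rule for dependent rows as well, as in \cite{Furu2}, and this is what allows symmetry to be proved. We have not classified the solutions for unnormalized or signed weights, nor settled the stability of (TR3) when both parameters lie in $[0,1]$.

\end{document}
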